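# Exemplar-Based HDP Clustering with Prescribed Numbers of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Small-variance asymptotics turn the hierarchical Dirichlet process (HDP) into a clustering objective that puts a price on each global cluster and on each cluster a dataset uses. The exemplar-based version has a convex relaxation that is exact on well-separated data. However, prices do not let one specify how many clusters each dataset may have. We ask what happens when this number is prescribed at every node of a hierarchy of depth $h$, for arbitrary points in a metric space. For the largest cluster radius, the worst-case integrality gap of the relaxation is exactly $2h$, even if the budgets may be exceeded by any fixed factor. The problem itself is better behaved: a randomized algorithm meets every budget and approximates the radius within a factor of 120, at any depth, in expected polynomial time. For the $\ell_p$ norm of the distances we obtain a factor $O(\varepsilon^{-2})$, independent of $h$ and $p$, when budgets may be exceeded by a fixed factor $1+\varepsilon$.

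## 1 Introduction

The hard HDP objective [2, 3] clusters several datasets with shared centers. It charges $\lambda$ per center and $\theta$ each time a dataset uses one. The manuscript [1] restricts the centers to data points, relaxes both counts to group norms, and proves that the relaxation is exact under separation conditions.

Suppose we instead prescribe the counts: at most $K$ exemplars overall, at most $k_d$ for dataset $d$, and similarly for each intermediate group of datasets. For the convex program, prices and budgets are related by Lagrangian duality. Does the program still say how well the data can be clustered, and can a good clustering be found?

Earlier work mostly treats prices. Shmoys, Swamy and Levi [4] give constant factors for the two-level priced problem, also with a budget on the total number of centers. Svitkina and Tardos [5] give a constant factor for priced hierarchies of any depth. For general submodular prices given by a value oracle, the best factor is $\Theta(\log\log N)$ [6, 7]. These results do not control the count of each group separately. Two levels of budgets appear in two-stage submodular maximization [8], whose guarantees do not transfer to minimizing distances.

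We know of no previous treatment of metric clustering with a budget at every node. Applying the $k$-center algorithm of Hochbaum and Shmoys [9] level by level gives a factor $2h$ for the radius, because each group must choose among the exemplars of its parent. We show that no rounding can beat this factor relative to the convex program. We then remove the dependence on $h$ by comparing with the integer optimum. A constant is the best possible order, since beating 2 is NP-hard already for $h=1$ [10].

The main tool is a rounding with a depth-independent distance bound for every point and an exponential tail for every group's count. It handles the groups that need many exemplars. Each remaining group is reduced to $O(\log N)$ candidates, over which its whole subtree can be optimized exactly.

Several ingredients are borrowed: filtering [11], sampling facilities according to the fractional solution as in [6], summing over geometrically decreasing radii [12], splitting into connected components [13], and projecting an optimum onto a given set of centers [14]. Bypassing a $\log^*$ integrality gap by enumeration has a precedent in non-uniform $k$-center [15]. The lower bound uses hypergraphs of Erdős and Hajnal [16].

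## 2 Formulation

Let $\mathcal N=[N]$ be points with symmetric distances $d_{ij}$ that satisfy the triangle inequality. The datasets partition $\mathcal N$ into nonempty sets and form the leaves of a rooted tree. For a node $v$, let $\mathcal N_v$ be the set of points below it. The *depth* $h$ is the largest number of nodes on a root-to-leaf path. Thus $h=1$ is the Dirichlet process (DP) and $h=2$ is the HDP.

An *assignment* is a map $M:\mathcal N\to\mathcal N$. Node $v$ uses the exemplars $M(\mathcal N_v)$, which need not lie in $\mathcal N_v$. The relaxation replaces $M$ by a row-stochastic matrix $w$, and $|M(\mathcal N_v)|$ by

$$\|w\|_v=\sum_j\max_{i\in\mathcal N_v}w_{ij}.$$

The HDP program of [1] minimizes $\sum_{ij}d_{ij}w_{ij}+\lambda\|w\|_{\rm root}+\theta\sum_{v\text{ leaf}}\|w\|_v$. Here we are given positive integer budgets $k_v$ and require

$$|M(\mathcal N_v)|\le k_v\quad\forall v, \tag{1}$$

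whose relaxation is

$$\|w\|_v\le k_v\quad\forall v. \tag{2}$$

The *radius* of $M$ is $\max_i d_{i,M(i)}$. Let $R^*$ be its minimum subject to (1). Let $R_{LP}$ be the least $R$ for which some $w$ satisfies (2) and has $w_{ij}=0$ whenever $d_{ij}>R$. The integrality gap is $R^*/R_{LP}$.

We also consider $\mathrm{cost}_p(M)=(\sum_i d_{i,M(i)}^p)^{1/p}$, with minimum $\mathrm{OPT}_p$ subject to (1). The cases $p=1,2$ correspond to the medoid and squared-distance objectives.

## 3 Approximation Guarantees

### 3.1 Notation

Write $B(i,r)=\{j:d_{ij}\le r\}$, and $y(S)=\sum_{j\in S}y_j$ for a vector $y$. Given $R$, two points are *adjacent* if their balls of radius $R$ intersect. Given radii $r_i$, points $i$ and $i'$ *touch* if $B(i,r_i)$ and $B(i',r_{i'})$ intersect. Both relations are reflexive.

A point *copies* another if it takes that point's current exemplar. Copying within a set $S$ never enlarges $M(S')$ for $S'\supseteq S$.

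We merge any node that has a single child with that child, keeping the smaller budget. The tree then has fewer than $2N$ nodes. We may also assume that no node has a larger budget than its parent.

### 3.2 Main Theorems

**Theorem 1** *Every instance of depth $h$ has $R^*\le 2h\,R_{LP}$. Conversely, for all integers $h,\beta\ge1$ there is an instance of depth $h$ with $R_{LP}=1$ in which every assignment satisfying $|M(\mathcal N_v)|\le\beta k_v$ for all $v$ has radius at least $2h$.*

**Example of DP and HDP.** For DP this is the familiar gap 2 of $k$-center. For HDP, with a global budget and one budget per dataset, the gap is exactly 4.

**Theorem 2** *There is a randomized algorithm that, for a hierarchy of any depth, returns an assignment satisfying (1) with radius at most $120R^*$. Its expected running time is bounded by a polynomial that does not depend on $h$.*

**Theorem 3** *Let $\varepsilon\in(0,1]$ and let $p\ge1$ be an integer. There is a randomized algorithm that returns an assignment with $|M(\mathcal N_v)|\le(1+\varepsilon)k_v$ for all $v$ and*

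$$\mathrm{cost}_p(M)\le C\varepsilon^{-2}\,\mathrm{OPT}_p,$$

*where $C$ is an absolute constant. Its expected running time is $N^{O(1/\varepsilon)}$ times a polynomial in $p$ and the input size.*

**Corollary 1** *Over all depths, the worst integrality gap for the radius on at most $N$ points is $\Omega(\log^*N)$ and $O(\log\log N)$.*

**Remark.** The constants and exponents are large and have not been optimized. Theorem 2 improves on the factor $2h$ only for $h>60$. We do not know whether Theorem 3 holds with exact budgets and a constant factor.

### 3.3 Proof of Theorem 1

#### 3.3.1 Upper bound

Let $w$ be feasible at radius $R=R_{LP}$. For each $v$, choose a maximal set $I_v\subseteq\mathcal N_v$ of pairwise nonadjacent points. Their rows have disjoint supports, so $|I_v|\le\|w\|_v\le k_v$.

Start with $M(i)=i$ and visit the nodes from the root down. At $v$, each point of $\mathcal N_v$ copies an adjacent point of $I_v$. From then on, $v$ uses at most $k_v$ exemplars. Each level adds at most $2R$ to the radius.

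#### 3.3.2 The instance

The following lemma is due to Erdős and Hajnal [16]. We include the standard proof to record the size.

**Lemma 1** *For integers $r,s,g\ge2$ there is an $r$-uniform hypergraph on $n\le(2s)^{O(rg)}$ vertices, with $s\mid n$, such that every set of $n/s$ vertices contains a hyperedge and the vertex–hyperedge incidence graph has no cycle of length at most $2g$.*

*Proof.* Put $A=8(2s)^r$ and $n=4gs(Ar^2)^g$. Include each $r$-set independently with probability $An/\binom nr$.

A set of $n/s$ vertices contains at least $8n$ hyperedges in expectation. By the Chernoff bound, it contains at most $4n$ with probability at most $e^{-n}$. There are at most $2^n$ such sets.

The expected number of hyperedges through a given pair is at most $Ar^2/n$. So the expected number of cycles of length at most $2g$ is at most $g(Ar^2)^g\le n/4$. With positive probability, each of the sets contains more than $4n$ hyperedges and there are at most $n$ short cycles. Delete a hyperedge from each short cycle. □

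Set $s=6\beta$ and $g=2h+1$. We define bipartite graphs $\Gamma_t$ whose two sides are called *sites* and *clients*.

- $\Gamma_1$ has $2s$ sites. For each set of $s$ sites it has one client joined to them.
- For $\Gamma_{t+1}$, apply Lemma 1 with $r$ equal to the number of sites of $\Gamma_t$. The vertices are the sites. On each hyperedge place a copy of $\Gamma_t$ with new clients.

Call $\Gamma_h$ and the nested copies inside it *blocks*. They form a tree of depth $h$. The clients of each bottom block form a dataset. A nonroot block with $m$ sites has budget $m/s$.

The sites are data points too, so they must be served. Assume for now that $h\ge2$, and let $n$ be the total number of sites. Take a maximal family $\mathcal F$ of disjoint hyperedges in the top hypergraph. Then $|\mathcal F|\le n/(2s)$, and fewer than $n/s$ sites are uncovered by $\mathcal F$. For each member of $\mathcal F$, add a *hub* joined to its sites.

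The sites and hubs form one more dataset, a child of the root. This dataset and the root both have budget $3n/s$. Distances are graph distances, truncated at $2h$.

Define $w$ as follows. Each client puts weight $1/s$ on each neighbor. A site covered by $\mathcal F$ chooses its hub. All other points choose themselves. This satisfies (2), so $R_{LP}\le1$.

**Claim.** *Let $\Gamma$ be a nonroot block that is not contained in a copy placed on a member of $\mathcal F$. A path joining two distinct sites of $\Gamma$ and using no client of $\Gamma$ has length greater than $4h$.*

To see this, let $\Gamma''$ be the lowest ancestor of $\Gamma$ containing all clients and hubs of the path, where the root is deemed to contain the hubs. Let $\Gamma'$ be its child towards $\Gamma$, placed on the hyperedge $e$.

The path has a client or hub outside $\Gamma'$. Follow the path from there in both directions until it first meets sites of $\Gamma'$. The resulting subpath joins two distinct vertices of $e$ and uses no client of $\Gamma'$.

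Replace each of its clients and hubs by the hyperedge of $\Gamma''$ to which it belongs. None of these hyperedges is $e$. Together with $e$, we obtain a cycle in the incidence graph whose length exceeds that of the path by at most 2. Such a cycle is longer than $2g=4h+2$, which proves the claim.

#### 3.3.3 Lower bound

Let $M$ use at most $\beta k_v$ exemplars at each node. We find nested blocks $\Gamma^{(2)},\dots,\Gamma^{(h)}$, at depths $2,\dots,h$, with the following property.

$(*)$ The set $E_t$ of exemplars used by $\Gamma^{(t)}$ contains no client of $\Gamma^{(t)}$, and is at distance at least $2t-3$ from every site of $\Gamma^{(t)}$.

The root uses at most $n/2$ exemplars. Mark each exemplar that is a site, one neighbor of each exemplar that is a client, and one site of each member of $\mathcal F$. At least $n/s$ sites stay unmarked, so they contain a hyperedge. This hyperedge is not in $\mathcal F$, and its block $\Gamma^{(2)}$ satisfies $(*)$.

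Now suppose that $\Gamma^{(t)}$ has $m$ sites and satisfies $(*)$. Let $x\in E_t$, and let $a$ be a site of $\Gamma^{(t)}$ with $d_{xa}<2t-1$. Distinct sites are at least 2 apart, so a shortest path from $x$ to $a$ meets no other site of $\Gamma^{(t)}$. It also meets no client of $\Gamma^{(t)}$, since such a client would be preceded by a site of $\Gamma^{(t)}$.

Two such sites for the same $x$ would contradict the Claim. Hence at most $|E_t|\le\beta m/s=m/6$ sites of $\Gamma^{(t)}$ are at distance less than $2t-1$ from $E_t$.

If $t<h$, the other sites contain a hyperedge. Its block $\Gamma^{(t+1)}$ satisfies $(*)$, because $E_{t+1}\subseteq E_t$. If $t=h$, the other sites include all $s$ neighbors of some client of $\Gamma^{(h)}$. That client is not in $E_h$, so it is at distance at least $2h$ from its exemplar.

For $h=1$, take $\Gamma_1$ with one hub joined to all sites, and budget 3. The same $w$ is feasible. Marking sites for the at most $s/2$ exemplars as above leaves a client that is neither an exemplar nor joined to one.

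In all cases the upper bound then forces $R_{LP}=1$. □

### 3.4 Proof of Theorem 2

#### 3.4.1 Rounding without accumulation

We allow unequal radii here, for use in Theorem 3.

**Lemma 2** *Let $r_i\ge0$ be radii, any two of which are equal or differ by a factor of at least 2. For each node $v$, let $\mathcal W_v\subseteq\mathcal N_v$ and $y_v\in[0,1]^{\mathcal N}$. Assume that $\mathcal W_u\subseteq\mathcal W_v$ and $y_u\le y_v$ whenever $u$ is a child of $v$, and that*

$$y_v(B(i,r_i))\ge1\quad\forall v,\ \forall i\in\mathcal W_v. \tag{3}$$

*Then in expected polynomial time one can sample an assignment $M_0$ with $d_{i,M_0(i)}\le12r_i$ for all $i$, such that for every $v$ and every $m\ge y_v(\mathcal N)$,*

$$\mathbb E|M_0(\mathcal W_v)|\le2m,\qquad \Pr\big(|M_0(\mathcal W_v)|>3m\big)\le2e^{-m/11}. \tag{4}$$

*Proof.* Draw independent uniform variables $U_j\in(0,1)$ and put $P_v=\{j:U_j\le y_{vj}\}$. These sets shrink down the tree.

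A point $i\in\mathcal W_v$ is *supported at $v$* if one of the following holds.

- Some $j\in P_v$ has $d_{ij}\le9r_i$. Then $v$ *offers* $j$ to $i$.
- Some $i'\in\mathcal W_v$ has $r_{i'}<r_i$ and $d_{ii'}\le4r_i$. Then $v$ offers $M_0(i')$ to $i$.

If there are several offers, fix any one. Point $i$ is *stranded at $v$* if $v$ is the highest node such that $i\in\mathcal W_v$ and $i$ is not supported at $v$.

Visit the nodes from the root down, and process the points stranded at $v$ one at a time. If such a point touches a *seed* of the same radius, created at $v$ or above, it follows that seed and receives its exemplar. Otherwise it becomes a seed created at $v$. A new seed takes the offer of the parent of $v$, or takes itself if $v$ is the root.

A point that is never stranded takes the offer of the lowest $v$ with $i\in\mathcal W_v$. If there is no such $v$, it takes itself.

This defines $M_0$ by induction on the radius. By the same induction, an offer to a point of radius $r$ lies within $\max(9r,\,4r+12r/2)=10r$ of it. Following a seed adds at most $2r$, which gives the distance bound.

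Now fix $v$. Let $\Sigma$ be the set of seeds, created at $v$ or above, that touch a point of $\mathcal W_v$ of the same radius. Call such a point a *witness* of the seed. We prove (4) in three parts.

**First part: the exemplars in use.** We claim that

$$M_0(\mathcal W_v)\subseteq P_v\cup M_0(\Sigma). \tag{5}$$

Let $i\in\mathcal W_v$. If $i$ is or follows a seed created at $v$ or above, that seed is in $\Sigma$. Otherwise its exemplar was offered by a node at or below $v$. Such an offer either lies in $P_v$ or equals $M_0(i')$ for some $i'\in\mathcal W_v$ of smaller radius. Induction on the radius gives (5).

**Second part: seeds certify unsampled mass.** Let $x\in\Sigma$ have radius $r$ and be created at $u$. It is not supported at $u$, and $\mathcal W_v\subseteq\mathcal W_u$. Therefore

$$\text{no point of }\mathcal W_v\text{ of radius less than }r\text{ is within }4r\text{ of }x. \tag{6}$$

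It follows that distinct seeds of $\Sigma$ do not touch. For equal radii this holds by construction. If a smaller seed of $\Sigma$ touched $x$, its witness would be within $2.5r$ of $x$, contrary to (6).

Let $Y$ be the set of points of $\mathcal W_v$ that touch no point of $\mathcal W_v$ of smaller radius. A witness of $x$ lies in $Y$, since otherwise a smaller point of $\mathcal W_v$ would be within $3.5r$ of $x$.

Fix a maximal pairwise nontouching set $\{q_1,\dots,q_\nu\}\subseteq Y$. This choice does not depend on $U$, and (3) gives $\nu\le m$. A witness of $x$ touches some $q_a$. Both lie in $Y$, so they have the same radius, and $d_{x,q_a}\le4r$. With $D_a=B(q_a,5r_{q_a})$, we get

$$B(x,r)\subseteq D_a\subseteq B(x,9r). \tag{7}$$

Call a vector $z$ *vacant* if $U_j>z_j$ for all $j$. For each $a$, consider the zero vector together with the restrictions to $D_a$ of the vectors $y_{u'}$, for $u'$ at or above $v$. These form a chain in the coordinatewise order. Let $z^a$ be its largest vacant member, and put

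$$X=\sum_j\max_a z^a_j.$$

Since $x$ is not supported at $u$, (7) shows that the restriction of $y_u$ to $D_a$ is vacant. Hence $z^a(B(x,r))\ge y_u(B(x,r))\ge1$. The balls of the seeds in $\Sigma$ are disjoint, so $|\Sigma|\le X$.

**Third part: the unsampled mass is small.** Reveal $z^1,\dots,z^\nu$ in order. Condition on $z^1,\dots,z^{a-1}$, and let $\bar z$ be their coordinatewise maximum (zero if $a=1$). The next increment of $X$ is $X_a=\sum_j(z^a_j-\bar z_j)_+$.

The conditioning says two things: $\bar z$ is vacant, and the successor of each earlier $z^b$ in its chain, if there is one, is not vacant. Given the first, the $U_j$ are independent and uniform on $(\bar z_j,1)$. The second is a decreasing event in $U$.

For $t>0$, let $z$ be the least member of chain $a$ with $\sum_j(z_j-\bar z_j)_+\ge t$. If there is none, then $X_a<t$. Otherwise $X_a\ge t$ exactly when $z$ is vacant. This is an increasing event. Given only that $\bar z$ is vacant, it has probability

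$$\prod_j\Big(1-\frac{(z_j-\bar z_j)_+}{1-\bar z_j}\Big)\le e^{-t}.$$

Harris's inequality [17] states that, under a product measure, an increasing event and a decreasing event are nonpositively correlated. Hence $\Pr(X_a\ge t\mid z^1,\dots,z^{a-1})\le e^{-t}$.

Consequently $\mathbb EX\le m$ and $\mathbb Ee^{X/3}\le(3/2)^m$, so

$$\Pr(X\ge3m/2)\le(3/2)^me^{-m/2}\le e^{-m/11}.$$

Finally, $|P_v|$ is a sum of independent Bernoulli variables with total mean at most $m$. The Chernoff bound gives $\Pr(|P_v|\ge3m/2)\le\big(e^{1/2}(2/3)^{3/2}\big)^m\le e^{-m/11}$. By (5), $|M_0(\mathcal W_v)|\le|P_v|+X$, and (4) follows. □

#### 3.4.2 Few candidates

**Lemma 3** *Let $v$ be a node, $Z\subseteq\mathcal N_v$ and $A\subseteq\mathcal N$. Let $b_u$ be integers for the nodes $u$ at or below $v$, and let $c_{ij}\in[0,\infty]$. In time $4^{|A|}$ times a polynomial, one can minimize $\sum_{i\in Z}c_{i,M(i)}$ over maps $M:Z\to A$ with $|M(Z\cap\mathcal N_u)|\le b_u$ for all such $u$.*

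*Proof.* It suffices to choose nested sets $S_u\subseteq A$ with $|S_u|\le b_u$. For $S\subseteq A$, put $F(u,S)=\infty$ if $|S|>b_u$. Otherwise put

$$F(u,S)=\begin{cases}\sum_{i\in Z\cap\mathcal N_u}\min_{j\in S}c_{ij},&u\text{ a leaf},\\[2pt] \sum_{u'\text{ child of }u}\min_{S'\subseteq S}F(u',S'),&\text{otherwise.}\end{cases}$$

The optimum is $\min_SF(v,S)$. □

#### 3.4.3 Narrow and wide components

Fix $R\ge R_{LP}$ and a feasible $w$ at radius $R$. A *$v$-component* is a connected component of the adjacency graph induced on $\mathcal N_v$. It is *narrow* if its diameter in $d$ is at most $12R$, and *wide* otherwise.

Let $n_v$ be the number of narrow $v$-components, and let $\mathcal W_v$ be the union of the wide ones. Put

$$\zeta_{vj}=\max_{i\in\mathcal W_v}w_{ij},\qquad\mu_v=\zeta_v(\mathcal N),$$

with $\zeta_v=0$ if $\mathcal W_v$ is empty. Each component of a child lies in a component of its parent, so $\mathcal W_v$, $\zeta_v$ and $\mu_v$ are nonincreasing down the tree. Rows from different $v$-components have disjoint supports, so

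$$\mu_v+n_v\le\|w\|_v\le k_v. \tag{8}$$

Let $i\in\mathcal W_v$. Some point of its component is at least four edges away from $i$, since otherwise the diameter would be at most $12R$. On a shortest path to that point, the points in positions $0,2,4$ are pairwise nonadjacent. Their rows have disjoint supports inside $B(i,9R)$. Thus

$$\zeta_v(B(i,9R))\ge3\quad\forall i\in\mathcal W_v. \tag{9}$$

Apply Lemma 2 with $y_v=\zeta_v/3$ and all radii equal to $9R$. The assignment $M_0$ has radius at most $108R$.

Call $v$ *heavy* if $\mu_v\ge\mu_0:=33\ln(8N)$, and *light* otherwise. By (4) and a union bound, with probability at least $1/2$,

$$|M_0(\mathcal W_v)|\le\mu_v\quad\text{for every heavy }v. \tag{10}$$

Resample until (10) holds.

#### 3.4.4 The assignment

Call a node *upper* if it is the root or its parent is heavy. Define $M$ by two rules, which act on disjoint sets of points. All other points keep their exemplar under $M_0$.

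**(a)** Let $v$ be upper, and let $Q$ be a narrow $v$-component that is not contained in a narrow component of the parent of $v$. Choose $q\in Q$ and assign all of $Q$ to $M_0(q)$. These distances are at most $120R$.

**(b)** Let $v$ be upper and light. Choose a maximal pairwise nonadjacent set $I_v\subseteq\mathcal W_v$ and put $A_v=M_0(I_v)$. Then $|A_v|\le\mu_v<\mu_0$. For $u$ at or below $v$, let $n_{v,u}$ be the number of narrow $v$-components that meet $\mathcal N_u$. Use Lemma 3 to assign $\mathcal W_v$ to $A_v$ with distances at most $112R$ and with bounds $b_u=k_u-n_{v,u}$. If this is impossible, reject $R$.

Since $4^{\mu_0}$ is polynomial in $N$, these steps take polynomial time.

*If $R$ is not rejected, then $M$ satisfies (1).* Let $u$ be heavy. Every point of $\mathcal W_u$ receives an exemplar from $M_0(\mathcal W_u)$, and $M$ is constant on each narrow $u$-component. By (8) and (10), $u$ uses at most $k_u$ exemplars.

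Now let $u$ be light, and let $v$ be the upper light node at or above it. The points of $\mathcal N_u\cap\mathcal W_v$ use at most $k_u-n_{v,u}$ exemplars. The other points of $\mathcal N_u$ use at most $n_{v,u}$.

*The value $R=R^*$ is never rejected.* Let $M^*$ be optimal, and let $v$ be upper and light. Points with the same exemplar under $M^*$ are adjacent, so different $v$-components use disjoint sets of exemplars. Hence

$$|M^*(\mathcal W_v\cap\mathcal N_u)|\le k_u-n_{v,u}$$

for every $u$ at or below $v$.

For each $j\in M^*(\mathcal W_v)$, choose $i_j\in\mathcal W_v$ with $M^*(i_j)=j$, and choose $q_j\in I_v$ adjacent to $i_j$. Replace the exemplar $j$ by $M_0(q_j)$. No count increases, and every distance is at most $2R+2R+108R=112R$. So rule (b) succeeds.

The algorithm tries the distances $R\ge R_{LP}$ in increasing order and stops at the first that is not rejected. This $R$ is at most $R^*$, and the radius is at most $120R$. □

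### 3.5 Proof of Theorem 3

#### 3.5.1 Filtering and rounding

Put $\delta=\varepsilon/3$ and $L=\lceil3/\delta\rceil$. Let $w$ minimize $\sum_{ij}d_{ij}^pw_{ij}$ subject to (2). The numbers $c_i=(\sum_jd_{ij}^pw_{ij})^{1/p}$ satisfy $\|c\|_p\le\mathrm{OPT}_p$.

Round $c_i/\delta$ up to an integer power of two and call it $r_i$, with $r_i=0$ if $c_i=0$. Put

$$y_{vj}=\frac{\max_{i\in\mathcal N_v}w_{ij}}{1-\delta},\qquad\kappa_v=\frac{k_v}{1-\delta}.$$

Then $y_v(\mathcal N)\le\kappa_v$. Markov's inequality gives $y_v(B(i,r_i))\ge1$ for all $i\in\mathcal N_v$.

The *net* of a set $S\subseteq\mathcal N_v$ is obtained by scanning $S$ in order of nondecreasing radius and keeping each point that touches no point already kept. It has at most $\kappa_v$ points. Every point of $S$ touches a net point of no larger radius.

Define the nested sets

$$\mathcal W_v=\{i\in\mathcal N_v:\ y_v(B(i,5Lr_i))\ge L\}.$$

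Apply Lemma 2 with vectors $y_v/L$ and radii $5Lr_i$. This gives $d_{i,M_0(i)}\le60Lr_i$.

In this proof, call $v$ *heavy* if $k_v\ge11L\ln(8N)$, and *light* otherwise. By (4) with $m=\kappa_v/L$, with probability at least $1/2$ every heavy node has $|M_0(\mathcal W_v)|\le\delta\kappa_v$. Resample until this holds.

#### 3.5.2 Heavy nodes

Start from $M_0$ and visit the heavy nodes from the root down. At $v$, each point of $\mathcal N_v\setminus\mathcal W_v$ copies a touching point of no larger radius in the net of that set. Let $M_1$ be the final result.

After the step at $v$, the points of $\mathcal W_v$ still have their original exemplars. So from then on, $v$ uses at most $(1+\delta)\kappa_v\le(1+\varepsilon)k_v$ exemplars.

A point may copy at many levels. We show that nevertheless

$$d_{i,M_1(i)}\le70Lr_i. \tag{11}$$

Trace the exemplar of $i$ backwards. This gives points $i=i_0,i_1,\dots,i_m$ with $M_1(i)=M_0(i_m)$, where $i_t$ copied $i_{t+1}$ at a node $v_t$. The nodes $v_t$ go up the tree and the radii do not increase. Moreover, $i_0,\dots,i_{t+1}\in\mathcal N_{v_t}$ and $i_{t+1}\notin\mathcal W_{v_t}$.

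Consider a maximal run $i_a,\dots,i_b$ of equal radius $r>0$, with $a<b$. Put $v=v_{b-1}$, so that the whole run lies in $\mathcal N_v$. Consecutive points of the run are at most $2r$ apart.

Suppose that $d_{i_a,i_b}\ge5(L-1)r$. Then for each $\ell=0,\dots,L-1$, some point of the run has its distance from $i_b$ in $[5\ell r,\,5\ell r+2r]$. The balls of radius $r$ around these $L$ points are disjoint and lie in $B(i_b,5Lr)$. Each has $y_v$-mass at least 1. This puts $i_b$ in $\mathcal W_v$, a contradiction.

Thus a run of radius $r$, together with the step leaving it, has displacement at most $5Lr$. This also holds for runs of one point and for $r=0$. The radius at least halves between runs, so $d_{i,i_m}\le10Lr_i$. Adding the bound for $M_0$ gives (11).

#### 3.5.3 Light nodes

For each topmost light node $v$, let $A_v$ be the image under $M_1$ of the net of $\mathcal N_v$. Then $|A_v|\le\kappa_v=O(\varepsilon^{-1}\log N)$. By (11), each $i\in\mathcal N_v$ is within $2r_i+70Lr_i\le71Lr_i$ of $A_v$.

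Use Lemma 3 to reassign $\mathcal N_v$ to $A_v$ optimally, with costs $d_{ij}^p$ and the exact budgets $k_u$. Since $A_v\subseteq M_1(\mathcal N_v)$, no heavy node gains an exemplar. All budgets are therefore met up to the factor $1+\varepsilon$, within the stated time.

For the cost, let $M^*$ attain $\mathrm{OPT}_p$. On $\mathcal N_v$, move each exemplar of $M^*$ to its nearest point in $A_v$. The result is feasible for the dynamic program. By the triangle inequality, it serves $i$ within distance $2d_{i,M^*(i)}+71Lr_i$. Points below no light node satisfy (11). Since $r_i\le2c_i/\delta$, Minkowski's inequality gives

$$\mathrm{cost}_p(M)\le(2+142L/\delta)\,\mathrm{OPT}_p=O(\varepsilon^{-2})\,\mathrm{OPT}_p.\qquad\square$$

### 3.6 Proof of Corollary 1

For the lower bound, take $\beta=1$ in Section 3.3.2. If $\Gamma_t$ has $m$ sites, then $\Gamma_{t+1}$ has $2^{O(hm)}$ sites. Distinct clients have distinct sets of six neighbors, so $N$ is polynomial in the final number of sites. Hence $\log^*N=O(h)$, while the gap is $2h$.

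For the upper bound, take $R=R_{LP}$ in Section 3.4.3, and let $M_0$ satisfy (10). Visit the light nodes with $\mathcal W_v\ne\emptyset$ from the top down. Call such a node $v$ a *checkpoint* if it is upper, or if $\mu_v<\mu_u/3$ for the nearest checkpoint $u$ above it.

At a checkpoint $v$, choose a maximal set $J\subseteq\mathcal W_v$ whose balls of radius $9R$ are disjoint. By (9), $|J|\le\mu_v/3$. Let each point of $\mathcal W_v$ copy a point of $J$ within distance $18R$.

Afterwards every $\mathcal W_u$ uses at most $\mu_u$ exemplars. A path contains at most $\log_3\mu_0$ checkpoints, because $3\le\mu_v<\mu_0$ at each of them. Finally, apply rule (a) at all nodes, using the current exemplars. By (8), the result satisfies (1). Its radius is at most $(120+18\log_3\mu_0)R=O(\log\log N)\,R$. □

**Remark.** Apply rule (a) at all nodes directly to $M_0$, without resampling. By (4) and (8), the result has radius at most $120R$ and satisfies $\mathbb E|M(\mathcal N_v)|\le\|w\|_v$ for every $v$. So for any nonnegative prices, some assignment of radius at most $120R$ pays no more than $w$ does. The growth with depth in Theorem 1 comes from requiring all the counts to hold simultaneously.

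## References

[1] Exemplar-based nonparametric Bayesian as convex structural-regularized program. Manuscript, October 7, 2014. See also I. E. H. Yen, X. Lin, K. Zhong, P. Ravikumar, and I. S. Dhillon. A convex exemplar-based approach to MAD-Bayes Dirichlet process mixture models. In ICML, 2015.

[2] B. Kulis and M. I. Jordan. Revisiting k-means: New algorithms via Bayesian nonparametrics. In ICML, 2012.

[3] T. Broderick, B. Kulis, and M. I. Jordan. MAD-Bayes: MAP-based asymptotic derivations from Bayes. In ICML, 2013.

[4] D. B. Shmoys, C. Swamy, and R. Levi. Facility location with service installation costs. In SODA, 2004.

[5] Z. Svitkina and É. Tardos. Facility location with hierarchical facility costs. ACM Transactions on Algorithms, 6(2), 2010.

[6] F. Abbasi, M. Adamczyk, M. Bosch-Calvo, J. Byrka, F. Grandoni, K. Sornat, and A. Tinguely. An O(log log n)-approximation for submodular facility location. In ICALP, 2024.

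[7] A. N. Elmachtoub, B. Natura, and M. Neuwohner. Settling the approximability of submodular facility location. arXiv:2610.18828, 2026.

[8] E. Balkanski, A. Krause, B. Mirzasoleiman, and Y. Singer. Learning sparse combinatorial representations via two-stage submodular maximization. In ICML, 2016.

[9] D. S. Hochbaum and D. B. Shmoys. A best possible heuristic for the k-center problem. Mathematics of Operations Research, 10(2), 1985.

[10] W.-L. Hsu and G. L. Nemhauser. Easy and hard bottleneck location problems. Discrete Applied Mathematics, 1(3), 1979.

[11] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In STOC, 1992.

[12] R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for k-median and k-means with outliers via iterative rounding. In STOC, 2018.

[13] M. Cygan, M. Hajiaghayi, and S. Khuller. LP rounding for k-centers with non-uniform hard capacities. In FOCS, 2012.

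[14] S. Guha, A. Meyerson, N. Mishra, R. Motwani, and L. O'Callaghan. Clustering data streams: Theory and practice. IEEE Transactions on Knowledge and Data Engineering, 15(3), 2003.

[15] D. Chakrabarty, P. Goyal, and R. Krishnaswamy. The non-uniform k-center problem. In ICALP, 2016.

[16] P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. Acta Mathematica Academiae Scientiarum Hungaricae, 17, 1966.

[17] T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proceedings of the Cambridge Philosophical Society, 56, 1960.
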